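# BILO: Reproducing an Expert's State Transitions in $SA+S^{3/2}A^{1/2}$ Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In imitation learning from observation alone (ILFO), the learner sees an expert's states and must discover by interaction how to reproduce them. With $S$ states and $A$ actions, the guarantee of MobILE (Kidambi, Chang and Sun, 2021) needs order $S^2A$ episodes, while the accompanying lower bound does not depend on $S$. We determine the optimal number of episodes, up to logarithms, when demonstrations are plentiful. Matching the law of the expert's state trajectory to total variation $\epsilon$ takes $\widetilde\Theta((SA+S^{3/2}A^{1/2})/\epsilon^2)$ episodes, with no polynomial dependence on the horizon $H$. Coming within $\epsilon H$ of the expert on an unknown cost $c(s,s')$ takes $\widetilde\Theta((SA+S^{3/2}A^{1/2}/H)/\epsilon^2)$ episodes. The lower bounds hold with infinite data from a deterministic expert. They are attained by BILO, an efficient algorithm that fits no dynamics model and instead acts so that its experience passes a statistical test.

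## 1 Introduction

We consider *imitation learning from observation alone*. Because the demonstrations contain no actions, even an unlimited supply of them leaves the learner needing to interact with the environment. We ask how much interaction is needed.

Kidambi, Chang and Sun [1] give two bounds for discrete MDPs. After $T$ episodes, their algorithm MobILE has error $\widetilde O(H^3S\sqrt{A/T})$, plus a term that vanishes with the number of demonstrations. They note that this extends to costs $c(s,s')$ on consecutive states, which underlie the pair discriminators used in practice [1, 2]. They also prove that cumulative regret $\Omega(\sqrt{AT})$ is unavoidable with infinite expert data. The dependence on $S$ and $H$ is left open.

There are two natural guesses for the number of episodes. One is $SA$, the cost of a bandit problem at every state. The other is $S^2A$, the cost of estimating every transition distribution. For reproducing transitions, the answer lies between them.

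| Goal | Episodes used by [1] | Optimal number of episodes |
|---|---|---|
| Gap $\epsilon H$, cost $c(s)$ | $H^4S^2A/\epsilon^2$ | $SA/\epsilon^2$ |
| Gap $\epsilon H$, cost $c(s,s')$ | $H^4S^2A/\epsilon^2$ | $(SA+S^{3/2}A^{1/2}/H)/\epsilon^2$ |
| Trajectory law within $\epsilon$ | not treated | $(SA+S^{3/2}A^{1/2})/\epsilon^2$ |

*Table 1: Rates with plentiful demonstrations, up to logarithms. The last two rows are our main results.*

**Our Contributions:**

1. We prove ILFO lower bounds that grow superlinearly in $S$. In the hard instances, all wrong actions at a state share one hidden bias. The learner must partly learn this bias before it can recognize the right action.
2. We match the lower bounds in $S$, $A$, $H$ and $T$ simultaneously, with no burn-in term. The algorithm needs $ST/A$ demonstrations and matches the trajectory law with a stationary policy.
3. The upper bound rests on a reduction from imitation to testing. Without knowing the dynamics, a learner can hold any gambler who bets that it differs from the expert to expected log-wealth $\widetilde O(SA)$.

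### 1.1 Related Works

**Imitation learning with interaction.** FAIL [3] uses a number of episodes proportional to $A\ln(|\Pi||\mathcal F|)$, for a policy class $\Pi$ and discriminators $\mathcal F$. For tabular state costs this is already linear in $S$, but transition costs have $\ln|\mathcal F|$ of order $S^2$. The tabular interaction bounds of [4, 5], which use expert actions, scale as $S^2A$. That of [6], which allows state-only data, scales as $S^4A$. Lower bounds in [7] settle the exponent of $\epsilon$, and [8] treats general model classes. For transition costs or trajectory laws, we know of no earlier upper bound subquadratic in $S$ and no lower bound superlinear in $S$.

**Distribution testing.** Testing identity to a known distribution on $S$ symbols with error probability $\delta$ takes $\Theta((\sqrt{S\ln(1/\delta)}+\ln(1/\delta))/\epsilon^2)$ samples [9]. Our trajectory rate is $S$ times this quantity at $\delta=e^{-A}$. Our lower bound combines the bandit construction of [1] with Paninski's perturbation and second-moment calculation [10]. The trade-off inside it, between learning a bias and detecting it, appears in likelihood-free testing [11].

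**Betting and online learning.** Acting so that a given gambler cannot get rich is the idea of defensive forecasting [12]. We carry it out under bandit feedback using log-barrier mirror descent [13, 14]. Lemma 8 is a variant of known subadditivity bounds for Hellinger distance [15]. Trajectory-level Hellinger analysis gives horizon-free guarantees for behavior cloning in [16].

## 2 Setting

As in [1], the MDP has a state space $\mathcal S$ of size $S$, $A\ge2$ actions, an unknown time-homogeneous kernel $P^\star$, horizon $H$ and initial state $s_0$. The expert $\pi^e$ is stationary and may be stochastic. Its states form a Markov chain with kernel
$$Q_s=\sum_a\pi^e(a|s)P^\star(\cdot|s,a).$$

Let $\mathbb P^\pi$ be the law of $\tau=(s_0,\dots,s_H)$ under a policy $\pi$. For a *transition cost* $c:\mathcal S^2\to[0,1]$, let $V^\pi_c=\mathbb E^\pi\sum_{h<H}c(s_h,s_{h+1})$. A *state cost* depends only on its first argument.

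The learner receives $N$ independent trajectories from $\mathbb P^{\pi^e}$. If $N=\infty$, it receives the law itself. It then plays $T$ episodes, observing no costs, and returns a policy. Its policies may be randomized and history-dependent. We write $\pi_t$ for the policy it follows in episode $t$, given everything before that episode.

We use
$$M=TH,\qquad L=\ln(4SM),\qquad \mathsf C=SA+S^{3/2}A^{1/2}.$$
The squared Hellinger distance $\mathrm{Hel}^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$ is jointly convex and satisfies $\mathrm{TV}^2\le\mathrm{Hel}^2\le\min\{2,\mathrm{KL}\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Algorithm

BILO (**B**etting-based **I**mitation **L**earning from **O**bservation) simulates gamblers who bet that the learner's states do not follow the expert's chain. It moves probability away from actions on which they win.

> **Algorithm 1: BILO**
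>
> 1. **Require:** $N=\lceil ST/A\rceil$ demonstrations. Form the target $\widehat Q$ and the stopped environment $P$.
> 2. Initialize $p_s$ to the uniform distribution on actions, for every state $s$.
> 3. **For** each of the $M$ steps, with current state $s$:
>    - Let $R$ be the current bet of the wealth $W=\frac14(W^1+W^2+W^3+W^4)$.
>    - Draw $a\sim p_s$, observe $x\sim P(\cdot|s,a)$, and set $\ell=\sqrt{R(x)}-1$.
>    - Update $p_s\leftarrow\arg\min_{p}\{\ell\,p(a)/p_s(a)+D(p,p_s)\}$ over action distributions.
> 4. **Return** $\hat\pi=\hat\pi_{t^*}$, where $t^*\in[T]$ minimizes $\bar g_t$.

Here $D(u,p)=\sum_a\big(\frac{u(a)}{p(a)}-1-\ln\frac{u(a)}{p(a)}\big)$. Let $N_t(s,a)$ count the uses of $(s,a)$ before episode $t$, and let $N_t(s)=\sum_aN_t(s,a)$. The *clone* of the learner's own experience is the stationary policy $\hat\pi_t(a|s)=N_t(s,a)/N_t(s)$, taken to be uniform when $N_t(s)=0$. The remaining objects are defined next.

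### 3.1 Components of BILO

**Target chain.** Add to $\mathcal S$ an absorbing state $\bot$ that $P^\star$ never enters. This changes $S$ by one and affects no rate. For $s\ne\bot$, let $N^e(s)$ count the demonstrated transitions out of $s$. Let $\bar Q_s$ be their empirical distribution, chosen arbitrarily if there are none. Set $\beta(s)=\min\{1,72SL/N^e(s)\}$ and
$$\widehat Q_s=(1-\beta(s))\bar Q_s+\beta(s)\delta_\bot,\qquad P(\cdot|s,a)=(1-\beta(s))P^\star(\cdot|s,a)+\beta(s)\delta_\bot .$$
Both kernels keep $\bot$ absorbing, and $\beta(\bot)=0$. The learner simulates $P$ by tossing a coin after each action and ignoring the rest of the real episode once it records $\bot$. We write $\widehat{\mathbb Q}$, $\widehat{\mathbb E}$ and $\widehat V_c$ for the trajectory law, expectation and total cost under $\widehat Q$.

**Bets.** A *bet* at state $s$ is a function $R:\mathcal S\to(0,3]$, fixed before the action is drawn, with $\langle\widehat Q_s,R\rangle\le1$. A *wealth* starts at 1 and is multiplied at each step by the bet's value at the next state. We use three ways of building wealths.

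- A mixture of wealths is a wealth, since its bet is a convex combination of theirs.
- A product of wealths is a wealth if, at each step, all but one of them bet $R\equiv1$.
- Let $F>0$ be a function of the trajectory, fixed at the start of an episode, with $\max F\le3\min F$. Let $F_h(s_{0:h})$ be its mean when the path is continued by $\widehat Q$. The bets $F_{h+1}(s_{0:h},\cdot)/F_h(s_{0:h})$ multiply to $F(\tau)/\widehat{\mathbb E}F$. We call this *betting on $F$*.

**Transition test $W^1$.** Put
$$\kappa=\min\{1,\sqrt{A/S}\},\qquad \theta=(1200L)^{-2},\qquad \lambda=\theta\kappa/16.$$
For $m\in[0,M]$, let $\gamma=\sqrt{\theta\kappa/(m+\kappa)}$ and define a distribution on $[\frac12,\frac32]$ by
$$\nu_m=\Big(1-\frac1{2S}\Big)\Big(\frac{\delta_1}2+\frac{\delta_{1+\gamma}+\delta_{1-\gamma}}4\Big)+\frac1{4SM}\sum_{j=1}^M\big(\delta_{1+2^{-j}}+\delta_{1-2^{-j}}\big).$$
Fix $s$ and write $q=\widehat Q_s$. For $r\in[\frac12,\frac32]^{\mathcal S}$, the function $R_r(x)=r_xe^{1-\langle q,r\rangle}$ is a bet, because $ye^{1-y}\le1$ and $\frac32\sqrt e<3$.

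Consider the wealth that bets $R_r$ on the first $n$ transitions out of $s$ and bets 1 otherwise. Let $W_{s,n}$ be its mixture over independent $r_x\sim\nu_{nq_x}$. After $j\le n$ such transitions, with next-state counts $Y_x$,
$$W_{s,n}=\prod_x\int r^{Y_x}e^{-jq_x(r-1)}\,d\nu_{nq_x}(r).\tag{1}$$
Set $W^1=\prod_s\frac1{M+1}\sum_{n=0}^MW_{s,n}$. The tests completed before episode $t$ define
$$\Gamma_t(s)=2\kappa S+\lambda^{-1}\Big(3AL+\max_{0\le n\le N_t(s)}\ln W_{s,n}\Big).$$
This is nondecreasing in $t$, and it is at least 1 because $W_{s,0}=1$.

**Occupancy test $W^2$.** Let $\phi(\tau)$ be the empirical distribution of $s_0,\dots,s_{H-1}$, and let $\hat d=\widehat{\mathbb E}\phi$. In episode $t$, bet on $1+\eta\langle f_t,\phi(\tau)-\hat d\rangle$, where $\eta=\min\{\frac12,\sqrt{SA/T}\}$. Start with $f_1=0$. After observing $\tau_t$, let $f_{t+1}$ be the projection of $f_t+\sqrt{S/T}\,(\phi(\tau_t)-\hat d)$ onto $[0,1]^{\mathcal S}$.

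**Exploration test $W^3$.** Define
$$b_t(s)=\min\Big\{1,\frac{\Gamma_t(s)}{N_t(s)}\Big\},\qquad g_t(\tau)=1-\prod_{h<H}(1-b_t(s_h)),\qquad \bar g_t=\widehat{\mathbb E}g_t.$$
In episode $t$, bet on $1-g_t/2$.

**Stopping test $W^4$.** In every episode, bet on $1+\mathbf 1\{s_H=\bot\}$.

Formula (1) and dynamic programming give all bets in $\mathrm{poly}(S,A,H,T)$ real operations. Each policy update is a one-dimensional root-finding problem for a Lagrange multiplier.

### 3.2 Exploration Through Testing

If $W^1$ stays small, the learner's average transition out of each well-visited state is close to the expert's. This can hold long before any single $P^\star(\cdot|s,a)$ could be estimated.

The function $b_t$ resembles a count-based bonus, but the learner does not maximize it. The wealth $W^3$ grows when the learner collects much less bonus than the expert would. Keeping it small therefore takes the learner to the poorly understood states that matter for imitation.

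## 4 Analysis

### 4.1 Regret Bound

**Theorem 1 (Upper bound).** *Let $N\ge ST/A$. For every MDP and stationary expert, Algorithm 1 satisfies*
$$\mathbb E\sup_c\frac1T\sum_{t=1}^T\big(V_c^{\pi_t}-V_c^{\pi^e}\big)=O\bigg(L^{3/2}\Big[H\sqrt{\tfrac{SA}T}+\sqrt{\tfrac{HS^{3/2}A^{1/2}}T}\Big]\bigg),$$
*where the supremum is over transition costs. For state costs, the second term can be dropped. The stationary policy it returns satisfies*
$$\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^e})=O\bigg(L^2\sqrt{\frac{SA+S^{3/2}A^{1/2}}T}\bigg).$$

The proof is in Appendices A.1–A.4. For the cost criteria, a single output policy is obtained by choosing one of $\pi_1,\dots,\pi_T$ uniformly.

### 4.2 Lower Bound and the Gap between States and Transitions

**Theorem 2 (Lower bound).** *Let $S\ge4$, $A\ge2$, $H\ge3$, $T\ge1$ and $N\le\infty$. Consider any algorithm, with output $\hat\pi$. Each of the following holds for some MDP with a deterministic expert.*

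*(i) For some transition cost,*
$$\mathbb E[V^{\hat\pi}_c-V^{\pi^e}_c]=\Omega\Big(\min\Big\{H,\sqrt{HS^{3/2}A^{1/2}/T}\Big\}\Big).$$

*(ii) For some state cost,*
$$\mathbb E[V^{\hat\pi}_c-V^{\pi^e}_c]=\Omega\Big(\min\Big\{H,H\sqrt{SA/T}\Big\}\Big).$$

*(iii)*
$$\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^e})=\Omega\Big(\min\Big\{1,\sqrt{(SA+S^{3/2}A^{1/2})/T}\Big\}\Big).$$

The proof is in Appendix A.5. Since the output may be a uniformly chosen $\pi_t$, cumulative regret is at least $T$ times the bounds in (i) and (ii).

The intuition for the exponent is as follows. Suppose the wrong actions at a state share a bias of size $\epsilon$ in an unknown direction in $\mathbb R^S$. Pooling $n$ visits gives a discriminator whose squared advantage is about $n\epsilon^4/S$. A typical action is tried only $n/A$ times, so the right action stands out only when $n^2\epsilon^4\gtrsim SA$.

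**Corollary 3.** *Let $S,A,H$ be as in Theorem 2, let $\epsilon$ be below an absolute constant, and let demonstrations be unlimited. The last column of Table 1 gives the minimax numbers of episodes for expected error, up to factors polylogarithmic in $SAH/\epsilon$.*

This follows by solving both theorems for $T$. For fixed $A$, $H$ and $\epsilon$, state costs need $\widetilde\Theta(S)$ episodes and transition costs need $\widetilde\Theta(S^{3/2})$. The analysis in [1] gives $S^2$ for both.

## 5 Conclusions

For transition costs and trajectory laws, the factor $S^2A$ in the discrete-MDP guarantee of [1] can be lowered to $SA+S^{3/2}A^{1/2}$, and at a fixed horizon no further. Two questions remain open. We have not optimized the number of demonstrations: when $A<S$, our requirement $ST/A$ can exceed the order $S^2/\epsilon^2$ that [1] uses for transition costs. We also do not know the sharp rate for costs on windows of intermediate length.

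## References

[1] R. Kidambi, J. Chang, W. Sun. MobILE: Model-based imitation learning from observation alone. NeurIPS 2021.

[2] F. Torabi, G. Warnell, P. Stone. Generative adversarial imitation from observation. 2018.

[3] W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML 2019.

[4] L. Shani, T. Zahavy, S. Mannor. Online apprenticeship learning. AAAI 2022.

[5] T. Xu, Z. Li, Y. Yu, Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. UAI 2023.

[6] S. Viel, L. Viano, V. Cevher. IL-SOAR: Imitation learning with soft optimistic actor critic. arXiv:2502.19859.

[7] A. Moulin, G. Neu, L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. COLT 2025.

[8] S. Li, D. Zhou, W. Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487.

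[9] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. ICALP 2018.

[10] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.

[11] P. R. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. IEEE Trans. Inf. Theory, 2024.

[12] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.

[13] D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: Robustness of fast convergence. NeurIPS 2016.

[14] C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT 2018.

[15] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM 2009.

[16] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS 2024.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

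[18] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition, 2006.

## Appendix A. Analysis of Algorithm 1

In A.1–A.3 we condition on the demonstrations, and all policies act in the stopped environment $P$. Wealths denote their final values. Lemmas 7–9 are proved in Appendix B.

### A.1 The gamblers stay poor

Let $Q'_s=\sum_a\pi^e(a|s)P(\cdot|s,a)$, and let $s^{(i)}$ be the state at the $i$-th of the $M$ steps.

**Lemma 4.** *Whatever wealth $W$ is used in Algorithm 1,*
$$\mathbb E\ln W\le2SA\ln M+2+6\,\mathbb E\sum_{i=1}^M\mathrm{Hel}^2\big(Q'_{s^{(i)}},\widehat Q_{s^{(i)}}\big).$$

*Proof.* Consider a step at state $s$ that updates $p$ to $p^+$. Put $\hat\ell(a')=\ell\,\mathbf 1\{a'=a\}/p(a)$ and $u=(1-\frac1M)\pi^e(\cdot|s)+\frac1{MA}$. The barrier keeps $p^+$ in the interior of the simplex. First-order optimality and the three-point identity for Bregman divergences give
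$$\langle\hat\ell,p^+\rangle+D(p^+,p)=\langle\hat\ell,u\rangle+D(u,p)-D(u,p^+).$$
With $y=p^+(a)/p(a)$, the left side is at least
$$(1+\ell)y-1-\ln y\ge\ln(1+\ell)=\tfrac12\ln R(x).$$
Given the past, Lemma 7 yields
$$\mathbb E\langle\hat\ell,u\rangle=\sum_{a'}u(a')\big\langle P(\cdot|s,a'),\sqrt R-1\big\rangle\le3\,\mathrm{Hel}^2(Q'_s,\widehat Q_s)+\frac1M .$$
Sum over all steps. At each state the divergences telescope to at most $D(u,\mathrm{unif})=-\sum_a\ln(Au(a))\le A\ln M$. ∎

### A.2 Passing the transition test

Let $K_{t,s}=\sum_a\hat\pi_t(a|s)P(\cdot|s,a)$ be the kernel of the clone.

**Lemma 5.** *With probability at least $1-1/M$, for all $s$ and all $t\le T+1$,*
$$N_t(s)\,\mathrm{Hel}^2(K_{t,s},\widehat Q_s)\le\Gamma_t(s).$$

*Proof.* For each $(s,a)$, draw in advance an independent i.i.d. list from $P(\cdot|s,a)$, and serve transitions from these lists in order.

Fix $s$ and a deterministic vector of counts $(n_a)$ with sum $n\in[M]$. Put $q=\widehat Q_s$ and $K=\sum_a(n_a/n)P(\cdot|s,a)$. Let $Y$ be the histogram obtained by pooling the first $n_a$ entries of each list at $s$. Let $U=\prod_xw_{nq_x}(Y_x)$, with $w_m$ as in Lemma 9. By (1), $W_{s,n}=U$ whenever the first $n$ actions at $s$ have counts $(n_a)$.

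Suppose we instead pool independent $\mathrm{Poi}(n_a)$ numbers of entries. Then the $Y_x$ are independent $\mathrm{Poi}(nK_x)$ variables. The Poisson numbers all equal their means with probability at least $(e\sqrt M)^{-A}$, since $k!\le e\sqrt k\,(k/e)^k$ for $k\ge1$. As $1/U>0$, Lemma 9 gives, for the original fixed counts,
$$\mathbb E[1/U]\le(e\sqrt M)^A\exp\Big(1-\lambda\big(n\,\mathrm{Hel}^2(K,q)-2\kappa S\big)\Big).$$
Apply Markov's inequality and a union bound over the at most $S(M+1)^A$ choices of $s$ and $(n_a)$. With probability at least $1-1/M$, every choice satisfies
$$\lambda\big(n\,\mathrm{Hel}^2(K,q)-2\kappa S\big)\le\ln U+1+\ln(SM)+A\ln\big(e\sqrt M(M+1)\big)\le\ln U+3AL .$$
In particular, this holds for the counts the algorithm produces. ∎

### A.3 From small wealth to imitation

**Proposition 6.** *Suppose $\mathbb E\ln(4W)\le\rho SA$ with $\rho\ge L$. Then, in the stopped environment,*
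$$\mathbb E\sup_c\frac1T\sum_t(V^{\pi_t}_c-\widehat V_c)=O\Big(\rho H\sqrt{SA/T}+L\sqrt{\rho H\mathsf C/T}\Big),\tag{2}$$
$$\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\widehat{\mathbb Q})=O\Big(\sqrt{\rho L^3\mathsf C/T}\Big).\tag{3}$$
*For state costs, the second term in (2) can be dropped.*

*Proof.* Each $W^j$ is at most $4W$, so $\mathbb E\ln W^j\le\rho SA$. Put $\Gamma=\sum_s\Gamma_{T+1}(s)$. The definition of $W^1$ gives $\sum_s\max_n\ln W_{s,n}\le\ln W^1+SL$. Since $\kappa S^2\le\mathsf C$ and $SA/\kappa\le\mathsf C$,
$$\mathbb E\Gamma\le2\kappa S^2+5\rho SA/\lambda=O(\rho L^2\mathsf C).\tag{4}$$

*Costs.* Let $n_t(s,a)$ count the uses of $(s,a)$ in episode $t$, and let $\bar n_t(s,a)$ be its mean given the earlier episodes. Then
$$V_c^{\pi_t}=\sum_{s,a}\bar n_t(s,a)\langle P(\cdot|s,a),c(s,\cdot)\rangle,\qquad \widehat V_c=H\sum_s\hat d(s)\langle\widehat Q_s,c(s,\cdot)\rangle.$$
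Hence, for every $c$, the sum $\sum_t(V_c^{\pi_t}-\widehat V_c)$ is at most
$$\sum_{s,a}\Big|\sum_t(\bar n_t-n_t)(s,a)\Big|+\sum_sN_{T+1}(s)\,\mathrm{TV}(K_{T+1,s},\widehat Q_s)+\sum_s\big(N_{T+1}(s)-M\hat d(s)\big)_+ .$$
The middle term is not needed for state costs. We bound the three terms in turn.

By orthogonality of martingale differences and $n_t^2\le Hn_t$, the first term has mean at most
$$\sum_{s,a}\sqrt{H\,\mathbb EN_{T+1}(s,a)}\le H\sqrt{SAT}.$$

By Lemma 5 and Cauchy–Schwarz, the second term has mean at most $\sqrt{M\,\mathbb E\Gamma}+1$.

The third term equals $H\max_{f\in[0,1]^{\mathcal S}}\sum_t\langle f,\phi(\tau_t)-\hat d\rangle$. Put $u_t=\langle f_t,\phi(\tau_t)-\hat d\rangle\in[-1,1]$. Projected gradient ascent with step $\alpha$, squared diameter $S$ and squared gradient norms at most 2 has regret at most $S/(2\alpha)+\alpha T$ [17]. So the third term is at most $H(\sum_tu_t+2\sqrt{ST})$. Also $\ln W^2\ge\eta\sum_tu_t-\eta^2T$. If $T\ge4SA$, this gives $\mathbb E\sum_tu_t\le(\rho+1)\sqrt{SAT}$. Otherwise $\sum_tu_t\le T\le2\sqrt{SAT}$. Together with (4), these bounds prove (2).

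*Trajectory law.* On the event of Lemma 5, $\mathrm{Hel}^2(K_{t,s},\widehat Q_s)\le2b_t(s)$ for all $t$ and $s$. Lemma 8(b) then gives
$$\mathrm{TV}(\mathbb P^{\hat\pi},\widehat{\mathbb Q})\le20\sqrt{\bar g_{t^*}}\le20\sqrt{\tfrac1T\textstyle\sum_t\bar g_t}.$$
The exploration test satisfies
$$\ln W^3=\sum_t\ln\frac{1-g_t(\tau_t)/2}{1-\bar g_t/2}\ge\sum_t\Big(\frac{\bar g_t}2-g_t(\tau_t)\Big).$$
Let $n_t(s)=\sum_an_t(s,a)$, and read $0/0$ as 0. Since $1\le\Gamma_t(s)\le\Gamma_{T+1}(s)$,
$$\sum_tg_t(\tau_t)\le\sum_{s,t}\min\{1,n_t(s)b_t(s)\}\le\sum_s\Gamma_{T+1}(s)\sum_t\min\Big\{1,\frac{n_t(s)}{N_t(s)}\Big\}\le2L\Gamma .$$
For the last step, the first episode that visits $s$ contributes 1, and each later episode contributes at most $2\ln(N_{t+1}(s)/N_t(s))$. Thus $\mathbb E\sum_t\bar g_t\le2\rho SA+4L\,\mathbb E\Gamma$. Now (4) gives (3), because the failure event of Lemma 5 adds only $1/M$. ∎

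### A.4 Proof of Theorem 1

We use exactly $N=\lceil ST/A\rceil\le ST$ demonstrations, discarding any others. If the expert's law is given, we sample them from it.

**Accuracy of the target.** The empirical distribution $\hat p$ of $n$ samples from $p$ on $S$ symbols satisfies $\Pr(\mathrm{KL}(\hat p\|p)>y/n)\le(n+1)^Se^{-y}$ [18, Theorem 11.2.1]. Generate the expert's transitions from one i.i.d. list per state. Take $y=3SL$ and a union bound over $s$ and $n\le NH\le SM$. With probability at least $1-1/M$, every state with $N^e(s)\ge1$ has $\mathrm{Hel}^2(Q_s,\bar Q_s)\le3SL/N^e(s)$. By convexity, for all $s$,
$$\mathrm{Hel}^2(Q'_s,\widehat Q_s)\le\beta(s)/24,\qquad \mathrm{Hel}^2(Q_s,\widehat Q_s)\le3\beta(s).\tag{5}$$
The failure event adds at most $H/M$ and $1/M$ to the two errors in the theorem, so we may assume (5).

**The expert is rarely stopped.** Let
$$\xi=\mathbb E_{\tau\sim\mathbb P^{\pi^e}}\Big[1-\prod_{h<H}(1-\beta(s_h))\Big],$$
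which is the probability that the chain $Q'$ reaches $\bot$. Let $n(s)$ count the transitions out of $s$ in a fresh expert trajectory. Averaging over the demonstrations and using exchangeability of the $N+1$ trajectories,
$$\mathbb E\xi\le72SL\sum_s\mathbb E\frac{2n(s)}{n(s)+N^e(s)}\le\frac{144S^2L}{N+1}\le\frac{144LSA}T.\tag{6}$$
Let $\hat\xi=\widehat{\mathbb Q}(s_H=\bot)$. Under $Q'$, the mean of $\sum_{h<H}\beta(s_h)$ equals $\xi$. Apply Lemma 8(a) with $K=Q'$, $K'=\widehat Q$ and $F=1-\frac12\mathbf 1\{s_H=\bot\}$. This gives $-\xi\ln2\le-\hat\xi/2+\xi/4$, so $\hat\xi\le2\xi$.

**The wealth is small.** Condition on the demonstrations, and let $Z$ count the learner's episodes that reach $\bot$. Then $\mathbb EZ=\mathbb E\sum_i\beta(s^{(i)})$, so Lemma 4 and (5) give
$$\mathbb E\ln(4W)\le2SAL+\mathbb EZ/4.$$
On the other hand, $4W\ge W^4=2^Z(1+\hat\xi)^{-T}$. Therefore $Z\le2\ln(4W)+4T\xi$, and combining the two bounds yields
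$$\mathbb E\ln(4W)\le4SAL+2T\xi.$$
So Proposition 6 applies with $\rho=4L+2T\xi/(SA)$. By (6), $\mathbb E\rho=O(L)$. The bounds (2) and (3) are concave in $\rho$, so after averaging over the demonstrations they hold with $\rho=O(L)$.

**Returning to the real MDP.** By (5) and Lemma 8(b), $\mathrm{TV}(\mathbb P^{\pi^e},\widehat{\mathbb Q})\le20\sqrt\xi$, which has mean $O(\sqrt{LSA/T})$. Also $\widehat V_c-V_c^{\pi^e}$ is at most $H$ times this distance.

Assign cost 1 to all transitions into $\bot$, including its self-loop. For state costs, assign cost 1 to $\bot$ itself. This changes no real value, and each real episode costs at most its stopped version. So (2) gives the first claim.

Finally, stopping only lowers the probability of each path that avoids $\bot$. It can therefore only increase
$$\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^e})=\sum_\tau\big(\mathbb P^{\pi^e}(\tau)-\mathbb P^{\hat\pi}(\tau)\big)_+$$
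when applied to $\hat\pi$. So (3) and the triangle inequality give the second claim. ∎

### A.5 Proof of Theorem 2

**Instances.** Take a set $\mathcal D$ of $m$ decision states, a set of outcomes $\mathcal O=[n]\times\{\pm1\}$, and $\epsilon\in(0,\frac18]$. From $s_0$, every action leads to a uniform element of $\mathcal D$.

Each $s\in\mathcal D$ has a hidden action $a_s$ and a hidden vector $z_s\in\{\pm1\}^n$. Action $a_s$ leads to the uniform distribution $U$ on $\mathcal O$. Every other action leads to
$$p_{z_s}(j,\sigma)=\frac{1+\epsilon\sigma z_{s,j}}{2n}.$$
Call the transition $s\to(j,\sigma)$ *bad* if $\sigma z_{s,j}=1$. A bad transition has probability $\frac12$ under $a_s$ and $\frac{1+\epsilon}2$ under every other action.

We use three versions, each with $J$ decision steps per episode. Leftover states are unreachable.

| Version | Layout | Sizes | $J$ | Vectors $z_s$ |
|---|---|---|---|---|
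| I | $\mathcal D=\mathcal O$ | $n=\lfloor\frac{S-1}2\rfloor,\ m=2n$ | $H-1$ | independent, uniform |
| II | $\mathcal O$ absorbing, disjoint from $\mathcal D$ | $m=n=\lfloor\frac{S-1}3\rfloor$ | 1 | independent, uniform |
| III | as in II | $n=1,\ m=S-3$ | 1 | all $+1$ |

The $a_s$ are independent and uniform, and the expert plays them. The expert's state law does not depend on the hidden parameters, so the demonstrations carry no information about them.

At each decision step, given everything before the state is drawn, each $s\in\mathcal D$ occurs with probability at most $(1+\epsilon)/m$. Put $\Lambda=64J(T+1)/m$. Then each $s$ is visited at most $\Lambda/32$ times in expectation over $T+1$ episodes. Choose
$$\epsilon^2=\min\Big\{\frac1{64},\frac{\sqrt{nA}}{8\Lambda}\Big\}\ \text{ in I and II},\qquad \epsilon^2=\min\Big\{\frac1{64},\frac A{32\Lambda}\Big\}\ \text{ in III}.$$

**Step 1: one action's samples look unbiased.** Let $\mu_r=\mathbb E_z\,p_z^{\otimes r}$ and $I_r=\mathrm{KL}(\mu_r\|U^{\otimes r})$. Writing $\mathsf H$ for entropy,
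$$I_{r+1}-I_r=\ln(2n)-\mathsf H(X_{r+1}\mid X_1,\dots,X_r).$$
These increments are nonnegative. They are nondecreasing in $r$, because the sequence is exchangeable and conditioning reduces entropy. Conditioning also on $z$ shows that each is at most $\mathrm{KL}(p_z\|U)\le\epsilon^2$.

For uniform $z$, let $z'$ be an independent copy. Then $\mathrm{KL}\le\ln(1+\chi^2)$ gives
$$I_r\le\ln\mathbb E\Big(1+\frac{\epsilon^2\langle z,z'\rangle}n\Big)^r\le n\ln\cosh\frac{r\epsilon^2}n\le\frac{r^2\epsilon^4}{2n}.$$
Let $k_0=\lfloor\Lambda\rfloor$ and $k=\lfloor\Lambda/A\rfloor$. We claim that
$$\mathrm{KL}\big(\mu_{k_0+k}\,\big\|\,\mu_{k_0}\otimes U^{\otimes k}\big)=I_{k_0+k}-I_{k_0}\le\tfrac1{32}.\tag{7}$$
This is trivial if $k=0$. In version III, the difference is at most $k\epsilon^2\le\frac1{32}$. In versions I and II, monotonicity of the increments bounds it by
$$\frac k{k_0}I_{2k_0}\le\frac{2\Lambda^2\epsilon^4}{nA}\le\frac1{32}.$$
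By Pinsker's inequality, the two laws in (7) are within $\frac18$ in total variation.

**Step 2: the hidden action cannot be guessed.** Fix $s$, and let $\hat a$ be any guess of $a_s$ made within $T+1$ episodes. Let $\Pr_a$ be the law of the interaction given $a_s=a$. Let $\Pr_0$ be the law when all actions at $s$ lead to $p_{z_s}$. Both average over all other hidden parameters, including $z_s$. The bound on visits to $s$ also holds under $\Pr_0$.

Let $E_a$ be the event that at least one of the following occurs:

- before the guess, action $a$ is used at $s$ more than $k$ times;
- before the guess, more than $k_0$ actions are taken at $s$;
- $\hat a=a$.

By Markov's inequality, $\frac1A\sum_a\Pr_0(E_a)\le\frac1{32}+\frac1{32}+\frac1A$.

Serve the outcomes of $(s,a)$ from one list, and those of all other actions at $s$ from a second, shared list. Then $E_a$ is determined by the first $k$ entries of the first list, the first $k_0$ entries of the second, and independent randomness. Indeed, a request for any further entry already implies $E_a$. These entries have law $\mu_{k_0+k}$ under $\Pr_0$ and law $\mu_{k_0}\otimes U^{\otimes k}$ under $\Pr_a$. By Step 1,
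$$\Pr(\hat a=a_s)\le\frac1A\sum_a\Pr\nolimits_a(E_a)\le\frac1{16}+\frac12+\frac18=\frac{11}{16}.$$

**Step 3: the output makes mistakes.** Run $\hat\pi$ as episode $T+1$ and fix a decision step $h$. For each $s$, apply Step 2 to the action that $\hat\pi$ would take at step $h$ if the state turned out to be $s$. This gives
$$\Pr(\text{the action at step }h\text{ is }a_{s_h})\le m\cdot\frac{1+\epsilon}m\cdot\frac{11}{16}<\frac45 .$$
So at each decision step, the learner's probability of a bad transition exceeds the expert's by at least $\epsilon/10$, on average over the hidden parameters.

In version I, let $c$ indicate bad transitions. The gap is at least $(H-1)\epsilon/10$, which gives (i).

In version III, let $c$ indicate the state $(1,+1)$. The gap is at least $(H-2)\epsilon/10$, which gives (ii).

In versions II and III, the event that $s_1\to s_2$ is bad shows that the total variation is at least $\epsilon/10$. The larger of these two bounds gives (iii).

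Each bound holds on average over the hidden parameters, and hence for some fixed choice of them. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 7.** *Let $q,\hat q$ be distributions. If $0<R\le3$ and $\langle\hat q,R\rangle\le1$, then $\langle q,\sqrt R-1\rangle\le3\,\mathrm{Hel}^2(q,\hat q)$.*

*Proof.* Put $u=\sqrt R-1\in[-1,1]$ and $v=\langle\hat q,u^2\rangle$. Since $R=1+2u+u^2$, we have $\langle\hat q,u\rangle\le-v/2$. Write
$$q-\hat q=2\sqrt{\hat q}\,(\sqrt q-\sqrt{\hat q})+(\sqrt q-\sqrt{\hat q})^2.$$
By Cauchy–Schwarz, $\langle q,u\rangle\le-v/2+2\sqrt v\,\mathrm{Hel}+\mathrm{Hel}^2\le3\,\mathrm{Hel}^2$. ∎

**Lemma 8.** *Let $K,K'$ be Markov kernels, with trajectory laws $\mathbb K,\mathbb K'$ from $s_0$.*

*(a) If $F>0$ and $\max F\le3\min F$, then*
$$\mathbb E_K\ln F\le\ln\mathbb E_{K'}F+6\,\mathbb E_K\sum_{h<H}\mathrm{Hel}^2(K_{s_h},K'_{s_h}).$$

*(b) Suppose $b:\mathcal S\to[0,1]$ satisfies $\mathrm{Hel}^2(K_s,K'_s)\le3b(s)$ for all $s$. Put $\bar g=\mathbb E_K[1-\prod_{h<H}(1-b(s_h))]$. Then $\mathrm{TV}(\mathbb K,\mathbb K')\le20\sqrt{\bar g}$.*

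*Proof.* (a) As in Section 3.1, write $F/\mathbb E_{K'}F$ as a product of bets relative to $K'$. Apply $\ln R\le2(\sqrt R-1)$ and Lemma 7 to each factor.

(b) Modify both chains so that they jump from $s$ to a new absorbing state with probability $b(s)$. The Hellinger bounds persist, with $b=0$ at the new state. For the modified $K$, the absorption probability and the mean of $\sum_{h<H}b(s_h)$ both equal $\bar g$.

Let $E$ be a set of original paths and let $\alpha\in(0,1]$. Apply (a) to the modified chains with $F=1+\alpha\mathbf 1_E$. This gives
$$\alpha(\mathbb K(E)-\bar g)-\alpha^2\le\alpha\,\mathbb K'(E)+18\bar g .$$
So $\mathrm{TV}\le\bar g+\alpha+18\bar g/\alpha$. Take $\alpha=\sqrt{\bar g}$, or let $\alpha\to0$ if $\bar g=0$. ∎

**Lemma 9.** *Let $m\in[0,M]$ and $w_m(j)=\int r^je^{-m(r-1)}d\nu_m(r)$. If $Y\sim\mathrm{Poi}(\mu)$ and $\Delta=(\sqrt\mu-\sqrt m)^2$, then*
$$\mathbb E[1/w_m(Y)]\le\exp\big(1/S-\lambda(\Delta-2\kappa)\big).$$

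*Proof.* **Case $\Delta\ge36L$.** We have $\mathbb E[r^{-Y}e^{m(r-1)}]=e^{-\psi(r)}$, where $\psi(r)=\mu+m-\mu/r-mr$. The function $\psi$ is concave and $\psi(1)=0$. Let $r^*$ be $\sqrt{\mu/m}$ clipped to $[\frac12,\frac32]$.

- Without clipping, $\psi(r^*)=\Delta$.
- If $\mu>9m/4$, then $\psi(r^*)=\mu/3-m/2\ge\mu/9\ge\Delta/9$.
- If $\mu<m/4$, then $\psi(r^*)=m/2-\mu\ge m/4\ge\Delta/4$.

Also $|r^*-1|\ge\min\{\frac12,\sqrt{\Delta/m}\}\ge2^{-M}$. So some atom $r=1\pm2^{-j}$ lies between $(1+r^*)/2$ and $r^*$, and concavity gives $\psi(r)\ge\Delta/18$. This atom has mass at least $e^{-L}$. Hence
$$\mathbb E[1/w_m(Y)]\le e^{L-\Delta/18}\le e^{-\Delta/36},$$
which suffices because $\lambda\le1/36$.

**Case $\Delta<36L$.** Put $y=\gamma(\mu-m)$ and $v=\gamma^2\mu$. We have
$$(\mu-m)^2=\Delta(\sqrt\mu+\sqrt m)^2\le\Delta(8m+2\Delta).$$
Since $\gamma^2m\le\theta\kappa$ and $\gamma^2\le\theta$, it follows that
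$$y^2\le10\theta(36L)^2\le0.01,\qquad v\le\theta\kappa+\sqrt\theta\,|y|\le0.01 .$$
If $\Delta\ge\kappa$, then $(\sqrt\mu+\sqrt m)^2\ge\max\{m,\Delta\}\ge(m+\kappa)/2$, so $y^2\ge\theta\kappa\Delta/2$. Thus, whether or not $\Delta\ge\kappa$,
$$y^2/8\ge\lambda(\Delta-\kappa).\tag{8}$$

Let $X=\frac12\big[(1+\gamma)^Ye^{-\gamma m}+(1-\gamma)^Ye^{\gamma m}\big]-1$. Then $X\ge-1$ and $w_m(Y)\ge(1-\frac1{2S})(1+X/2)$. The Poisson generating function gives $\mathbb EX=\cosh y-1\ge y^2/2$ and
$$\mathbb EX^2=(\cosh v-1)+(e^v-1)\sinh^2y+(\cosh y-1)^2\le v^2+4vy^2+y^4\le2\theta^2\kappa^2+y^2/4 .$$
For $X\ge-1$, we have $1/(1+X/2)\le1-X/2+X^2/2$. Therefore
$$\mathbb E[1/w_m(Y)]\le e^{1/S}\big(1-y^2/8+\theta^2\kappa^2\big).$$
The claim follows from (8) and $\theta^2\kappa^2\le\lambda\kappa$. ∎
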